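# Online Similarity Prediction through Path Vectors: A Short Proof for the Fast Matrix Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online similarity prediction on graphs. Gentile, Herbster and Pasteris proved that an algorithm based on integer vertex tags simulates Matrix Perceptron on a binary support tree, with $O(\log^2 n)$ time per trial and $O(n)$ initialisation. We give a short proof of this theorem. We first note that, on a tree, a Perceptron instance is the outer product of a signed path vector with itself. The equivalence then reduces to a telescoping sum, with no Laplacian and no decomposition of the tree. The same observation shows that the Perceptron attains this running time without tags. We finally use path vectors to recover the Perceptron mistake bounds for known and unknown graphs from a single argument.

## 1 Introduction

In many networks it is easier to find out whether two individuals belong together than to name their communities. Online similarity prediction models this situation. The vertices of a graph are divided into hidden classes, pairs of vertices arrive one at a time, and the learner must say whether each pair lies within one class. On a large network, the learner needs to make few mistakes while examining only a small part of the graph on each trial.

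Gentile, Herbster and Pasteris [GHP13] achieved both aims by replacing the graph with a balanced binary tree and simulating Matrix Perceptron on it in polylogarithmic time. The correctness and speed of this simulation form their Theorem 4, the main technical result of their treatment of efficient prediction. (We use the numbering of the arXiv version.)

Their proof decomposes the tree into maximal subtrees attached to the queried path and establishes four properties of this decomposition (Lemma 11). It then extends the tags to the whole tree and verifies a Laplace equation case by case (Lemma 12). Finally, it classifies the ways a second path can meet the decomposition (Lemma 13).

**Our results.** We prove that theorem in full, as Theorem 2 below, without those steps. We compute the Perceptron instances explicitly (Lemma 1), and then sum the changes of the tags along a path. The complete proof is in Appendices A.1 and A.2, and uses only elementary linear algebra.

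As a supplement, we derive both Perceptron mistake bounds of [GHP13], their Theorems 3(2) and 5, from one proposition about trees. For unknown graphs this removes the need for fundamental cutset matrices. We do not revisit their reductions to and from classification, their hardness result, or Matrix Winnow.

**Related work.** The algorithms, the on-demand storage of matrix rows, and the comparator matrix are from [GHP13], as is the view of the tags as potentials. That paper also uses signed path vectors, but only for unknown graphs, and does not identify them with its known-graph instances. The identification is a classical fact: in a tree, a unit current follows the unique path between its terminals. See [LP16] for the electrical theory and [Bap97] for the pseudoinverse of a tree's incidence matrix. Our contribution is the short route from this fact to the theorem.

Binary support trees are due to [HLP09], and our mistake analysis is the standard one of [Nov62, GLS01, Gen03]. Later work applied the Matrix Winnow bound of [GHP13] to clustering [PVGH17] and generalised it to matrix completion [HPT20]. We know of no earlier proof of the equivalence theorem other than the original.

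## 2 Similarity prediction on trees

**Preliminaries.** Let $G$ be a connected graph on $n$ vertices, where vertex $i$ has a hidden class $c_i\in\{1,\dots,K\}$. For any labeled graph $G$, we write $\Phi^G$ for the set of its edges joining different classes. Logarithms are in base 2, $[\cdot]$ is the Iverson bracket, and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. Arithmetic and pointer operations have unit cost.

On trial $t$ the learner receives a pair $(i_t,j_t)$, predicts $\hat y_t\in\{0,1\}$, and observes $y_t=[c_{i_t}\ne c_{j_t}]$. We put $\sigma_t=y_t-\hat y_t$, which is $2y_t-1$ on a mistake and $0$ otherwise. The number of mistakes is $M$. Since every vertex is similar to itself, we take $i_t\ne j_t$.

Fix a tree and orient its edges arbitrarily. Its edge-by-vertex incidence matrix $\Psi$ is defined by $(\Psi v)_{(a,b)}=v_a-v_b$. Let $\Psi^+$ be its pseudoinverse and $e_i$ the $i$-th standard basis vector. *Matrix Perceptron* with threshold $\theta$ starts from $W_0=0$ and computes

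$$
X_t=(\Psi^+)^\top(e_{i_t}-e_{j_t})(e_{i_t}-e_{j_t})^\top\Psi^+,
$$

$$
\hat y_t=[\langle W_{t-1},X_t\rangle\ge\theta],\qquad W_t=W_{t-1}+\sigma_tX_t. \tag{1}
$$

The *path vector* $x_P$ of a path $P$ from $i$ to $j$ is indexed by the edges of the tree. Its entry is $+1$ if $P$ crosses the edge forwards, $-1$ if $P$ crosses it backwards, and $0$ otherwise. We denote by $P_t$ the path from $i_t$ to $j_t$, and set $x_t=x_{P_t}$.

**Lemma 1.** *If $P$ is the path from $i$ to $j$ in a tree, then*

$$
\Psi^\top x_P=e_i-e_j\qquad\text{and}\qquad(\Psi^+)^\top(e_i-e_j)=x_P.
$$

*In particular, $X_t=x_tx_t^\top$.*

## 3 Efficient prediction on a known graph

Take a spanning tree $T$ of $G$ and list the vertices in the order in which a depth-first walk of $T$ first reaches them. The *binary support tree* (BST) $B$ is the complete binary tree with these vertices as its leaves, from left to right. We assume that $n$ is a power of two, appending dummy leaves with the class of the last vertex if necessary. Thus $B$ has $2n-1$ vertices and height $\log n$.

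### 3.1 Implementing Matrix Perceptron with tags

The *tag algorithm* of [GHP13] keeps a symmetric matrix $F$, indexed by the vertices of $B$ and initially zero. Call the vertices of $P_t$ other than $i_t$ and $j_t$ *inner*. Let $S_t$ consist of all neighbors of vertices of $P_t$, except the inner vertices themselves. The $k$-th vertex of $P_t$ gets the tag $k$, and a neighbor off the path inherits the tag of the path vertex adjacent to it. We write $f_t(\ell)$ for the tag of $\ell$.

The score of a path $Q$ is $F(Q)=\sum_{\{\ell,\ell'\}\subseteq Q}F_{\ell,\ell'}$, summed over unordered pairs of its vertices. With $\theta=4\log^2n$, the algorithm predicts and updates by

$$
\hat y_t=[F(P_t)\ge\theta],\qquad
F_{\ell,\ell'}\leftarrow F_{\ell,\ell'}+\sigma_t\,(f_t(\ell)-f_t(\ell'))^2\quad\text{for all }\ell,\ell'\in S_t. \tag{2}
$$

**Theorem 2** ([GHP13, Theorem 4]). *Let $B$ be a BST of an $n$-vertex graph. Run the tag algorithm (2) and Matrix Perceptron (1) on $B$, with any common threshold, on any sequence of pairs and labels. On every trial the two algorithms compute the same score, and hence make the same prediction. Furthermore, $F$ has an adaptive representation with $O(n)$ initialisation time, under which each trial takes $O(\log^2n)$ time.*

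**Remark 1** (Conventions). In [GHP13] the score is written as a sum over $\ell,\ell'\in P_t$. If ordered pairs are counted, the score doubles, and the theorem gives equivalence to the Perceptron with threshold $\theta/2$. That paper also writes $>$ in (1) and $\ge$ in (2). Ties can occur, so the algorithms must share one rule, and all our proofs work with either. Pairs with $i_t=j_t$ may be allowed in Theorem 2, since both scores are then zero and neither matrix changes.

**Remark 2** (The tags can be dropped). By Lemma 1, $X_t$ has at most $4\log^2n$ nonzero entries, indexed by pairs of edges of $P_t$. Name each edge after its lower endpoint, and store $W$ as $F$ is stored in Appendix A.2. Then (1) itself takes $O(\log^2n)$ time per trial after $O(n)$ initialisation.

### 3.2 Mistake bounds

To cover Section 4 as well, we allow any norm $r\ge2$, with dual exponent $s=r/(r-1)$. Matrix norms are entrywise, and $g(\Theta)=\nabla\tfrac12\|\Theta\|_r^2$. The *$r$-norm Perceptron* with thresholds $\theta_t$ starts from $\Theta_0=0$ and computes

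$$
\hat y_t=[\langle g(\Theta_{t-1}),X_t\rangle\ge\theta_t],\qquad\Theta_t=\Theta_{t-1}+\sigma_tX_t. \tag{3}
$$

In [GHP13] this update is written through the inverse map $g^{-1}=\nabla\tfrac12\|\cdot\|_s^2$. For $r=2$ and a constant threshold, (3) is (1).

**Proposition 1.** *Run (3) on a labeled tree $D$, with $X_t=x_tx_t^\top$. Suppose that $(r-1)\|X_t\|_r^2\le\theta_t$ and $0<\theta\le\theta_t\le\kappa\theta$ for all $t$. Then*

$$
M\le3\kappa^2\theta\,(2|\Phi^D|)^{4/s}.
$$

Let $\varphi=\sum_{(i,j)\in\Phi^G}R^G_{i,j}$, where $R^G_{i,j}$ is the effective resistance between $i$ and $j$ in $G$.

**Theorem 3** ([GHP13, Theorem 3(2)]). *Fix a labeling of $G$, and build $B$ from a uniformly random spanning tree. With $\theta=4\log^2n$, algorithms (1) and (2) satisfy $\mathbb E[M]=O(\varphi^2\log^4n)$.*

## 4 The unknown graph case

Suppose now that the learner initially knows only $n\ge3$, and that each pair comes with a path joining it in $G$. The algorithm of [GHP13] grows a forest out of the revealed edges, skipping those that would close a cycle, so that $i_t$ and $j_t$ are connected before it predicts. Each retained edge receives a permanent orientation and the next free coordinate in $\{1,\dots,n-1\}$.

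The algorithm takes $x_t$ to be the path vector from $i_t$ to $j_t$ in the current forest. It then runs (3) with

$$
X_t=x_tx_t^\top,\qquad r=4\log(n-1),\qquad\theta_t=(r-1)\|x_t\|_r^4.
$$

**Theorem 4** ([GHP13, Theorem 5]). *On every sequence of pairs and connecting paths, this algorithm makes $M=O(|\Phi^G|^4\log n)$ mistakes.*

## A Proofs

### A.1 Missing proofs from Section 2

**Proof of Lemma 1.** A step of $P$ from $a$ to $b$ contributes $e_a-e_b$ to $\Psi^\top x_P$, and these contributions sum to $e_i-e_j$.

The kernel of $\Psi$ consists of the constant vectors, and $\Psi$ has one more column than it has rows. So it has full row rank, and $\Psi\Psi^+=I$. Hence

$$
(\Psi^+)^\top(e_i-e_j)=(\Psi\Psi^+)^\top x_P=x_P.\qquad\square
$$

### A.2 Missing proofs from Section 3.1

**Proof of Theorem 2.** Fix a trial and abbreviate $P_t,S_t,f_t$ to $P,S,f$. We first show that every leaf-to-leaf path $Q$ of $B$ satisfies

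$$
\sum_{\{\ell,\ell'\}\subseteq Q\cap S}(f(\ell)-f(\ell'))^2=(x_P^\top x_Q)^2. \tag{4}
$$

Let $H$ be the subtree formed by the edges with an endpoint on $P$. Its leaves are the vertices of $S$, and its other vertices are the inner vertices of $P$. If $Q$ misses $H$, both sides of (4) vanish. Otherwise, as $B$ is a tree, $Q\cap H$ is a subpath of $Q$, say from $a$ to $b$, possibly with $a=b$.

An inner vertex of $P$ is not a leaf of $B$ and has all its neighbors in $H$. So $Q$ cannot start, stop, enter $H$ or leave $H$ there, and thus $a,b\in S$. The vertices strictly between $a$ and $b$ are not leaves of $H$. Therefore $Q\cap S=\{a,b\}$.

Now walk from $a$ to $b$. A step changes the tag by $+1$ if it follows $P$, by $-1$ if it runs against $P$, and by $0$ if its edge is not in $P$. This change is exactly the contribution of that edge to $x_P^\top x_Q$, and edges outside $Q\cap H$ contribute nothing. Summing gives $f(b)-f(a)=x_P^\top x_Q$, which proves (4).

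*Equivalence.* We show by induction that $F(Q)=x_Q^\top Wx_Q$ at all times, for every leaf-to-leaf path $Q$. Initially both sides are zero. Suppose it holds before trial $t$. Taking $Q=P_t$ and using Lemma 1, the two algorithms have the same score, and hence the same $\sigma_t$. Their updates then add $\sigma_t$ times the left side of (4) to $F(Q)$, and $\sigma_t$ times its right side to $x_Q^\top Wx_Q$.

*Running time.* Store each row $\ell$ of $F$ as a binary trie. The entry $F_{\ell,\ell'}$ is reached by the left and right turns leading from the root of $B$ to $\ell'$, and a missing node stands for zero. Initialisation creates $2n-1$ empty tries, in $O(n)$ time.

On trial $t$, let $A$ be the subtree consisting of the root of $B$ and both children of every proper ancestor of $i_t$ or $j_t$. It contains $P_t\cup S_t$ and has at most $4\log n+1$ vertices. Climbing from $i_t$ and $j_t$ yields $A$, $P_t$, $S_t$ and the tags in $O(\log n)$ time.

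For each $\ell\in A$, one simultaneous traversal of $A$ and the trie of row $\ell$ reaches all entries $F_{\ell,\ell'}$ with $\ell'\in A$, creating missing nodes when updating. Prediction and update therefore each take $O(|A|^2)=O(\log^2n)$ time. $\square$

### A.3 Missing proofs from Section 3.2

The mistake bounds use two standard facts.

1. For $r\ge2$ and all $\Theta,Z$, we have [GLS01, Gen03]
$$
\|\Theta+Z\|_r^2\le\|\Theta\|_r^2+2\langle g(\Theta),Z\rangle+(r-1)\|Z\|_r^2. \tag{5}
$$
2. A uniformly random spanning tree $T$ of $G$ contains the edge $(i,j)$ with probability $R^G_{i,j}$. For distinct edges, $\Pr(e,e'\in T)\le\Pr(e\in T)\Pr(e'\in T)$ [LP16, Chapter 4].

**Proof of Proposition 1.** Let $\mathbf 1_k$ be the indicator vector of class $k$. Put $u_k=\Psi\mathbf 1_k$ and $U=\sum_ku_ku_k^\top$. By Lemma 1, $u_k^\top x_t=[c_{i_t}=k]-[c_{j_t}=k]$, so

$$
\langle U,X_t\rangle=\sum_k(u_k^\top x_t)^2=2y_t.
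$$

Each edge of $\Phi^D$ gives an entry $\pm1$ in exactly two of the vectors $u_k$, and all other entries vanish. Since $s\le2$,

$$
\|U\|_s\le\sum_k\|u_k\|_s^2\le\Big(\sum_k\|u_k\|_s^s\Big)^{2/s}=(2|\Phi^D|)^{2/s}.
$$

Stop after any number of trials. Let $M_+$ and $M_-$ count those with $\sigma_t=1$ and $\sigma_t=-1$. When $\sigma_t=1$ the score is at most $\theta_t$, so by (5), $\|\Theta\|_r^2$ grows by at most $3\theta_t$. When $\sigma_t=-1$ the score is at least $\theta_t$, so $\|\Theta\|_r^2$ drops by at least $\theta_t$. Hence

$$
0\le\|\Theta\|_r^2\le\theta\,(3\kappa M_+-M_-).
$$

In particular $M\le(1+3\kappa)M_+\le4\kappa M_+$. By Hölder's inequality,

$$
2M_+=\langle U,\Theta\rangle\le\|U\|_s\sqrt{3\kappa\theta M_+}.
$$

Thus $M_+\le\tfrac34\kappa\theta\|U\|_s^2$, and the bound follows. $\square$

**Proof of Theorem 3.** We bound the cut of $B$ as in [HLP09, GHP13]. Call two consecutive leaves of different classes a *break*. The depth-first walk crosses each edge of $T$ at most twice, so there are at most $2|\Phi^T|$ breaks.

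Give each non-leaf vertex of $B$ the class of its leftmost leaf. The edge to its left child is never cut, and the edge to its right child is cut only if a break lies below the vertex. Each break lies below at most $\log n$ vertices, so $|\Phi^B|\le2|\Phi^T|\log n$.

By Lemma 1, $\|X_t\|_2^2\le4\log^2n=\theta$. Proposition 1 with $r=2$ and $\kappa=1$ gives

$$
M\le48\,|\Phi^B|^2\log^2n\le192\,|\Phi^T|^2\log^4n.
$$

By the second fact, $\mathbb E|\Phi^T|=\varphi$ and $\mathbb E|\Phi^T|^2\le\varphi+\varphi^2$. If only one class occurs, then $\varphi=0$. Otherwise every spanning tree has a cut edge, and $\varphi\ge1$. In both cases $\mathbb E[M]\le384\,\varphi^2\log^4n$. $\square$

### A.4 Missing proofs from Section 4

**Proof of Theorem 4.** Stop after any number of trials, and extend the current forest to a spanning tree $T$ of $G$. No edge was ever removed, so every $x_t$ is the path vector from $i_t$ to $j_t$ in $T$. The run is therefore a run of (3) on $T$.

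If this path has $d$ edges, then $1\le d\le n-1$ and

$$
\theta_t=(r-1)\|X_t\|_r^2=(r-1)\,d^{4/r}.
$$

Since $(n-1)^{4/r}=2$, Proposition 1 applies with $\theta=r-1$ and $\kappa=2$. Using $s\ge1$ and $\Phi^T\subseteq\Phi^G$,

$$
M\le12(r-1)(2|\Phi^T|)^4\le768\,|\Phi^G|^4\log n.\qquad\square
$$
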